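# No-Regret Contextual Bandit Learning with a Black-Box Power-Loss Trainer on Binary Labels: Optimal Rates for Every Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract— The SERN algorithm for robotic grasping fits a reward model to binary labels by minimizing the absolute loss. In this paper, we determine the best regret that can be obtained from this training step, and from every loss $|y-f|^q$ with $q>0$. We assume i.i.d. contexts, $K$ arms, and a class of $N$ models that contains the mean reward. The class is accessed only through a trainer that accepts binary labels and nonnegative weights. For a large horizon $T$ and a budget of between $T^2$ and $N^{c_q}$ trainer calls, where $c_q>0$ depends only on $q$, we find the minimax regret up to factors depending only on $q$. It is linear for $q<1$ and for $q>2$. For $1<q\le2$, it is $\min\{T,\sqrt{KT\ln N}\}$. For the absolute loss and a known reward gap $\Delta\in[0,1/16]$, it is $\min\{T,(K^2\ln N)^{1/4}T^{3/4},(K^2\ln N/\Delta)^{1/3}T^{2/3}\}$.**

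## I. Introduction

A robot that learns to grasp online receives one bit after each attempt, which tells whether the grasp succeeded. A common design fits a model of the success probability to these bits and explores according to its predictions. Lee et al. [1] proposed such a method, called Shannon entropy regularized neural contextual bandits (SERN). SERN refits a network with the absolute loss and samples a grasp from a softmax distribution. Its regret is bounded by $O(T/\ln T)$, assuming a positive reward gap and an estimation error of $O(1/\sqrt n)$ after $n$ pulls of an arm.

However, the absolute loss estimates a median, so the training step need not deliver this accuracy. Consider one context, two arms with success probabilities $0.9$ and $0.6$, and a class consisting of the true model and the constant $1$. On either arm, the expected absolute loss of the constant is smaller by $0.08$. The constant is therefore soon selected for good, the softmax becomes uniform, and the regret is linear. This example lies outside the assumptions of [1]. It raises the question of how much any algorithm can obtain from the same trainer, if it may explore differently, reweight or invent data, and combine many trained models.

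In this paper, we answer this question for every loss $|y-f|^q$. Table I summarizes the answer.

| Exponent | Minimax regret (capped at $T$) |
|---|---|
| $0<q<1$ | $T$ |
| $q=1$ (the loss of SERN) | $\min\{(K^2\ln N)^{1/4}T^{3/4},\ (K^2\ln N/\Delta)^{1/3}T^{2/3}\}$ |
| $1<q\le2$ | $\sqrt{KT\ln N}$ |
| $q>2$ | $T$ |

TABLE I: Rates up to factors depending only on $q$. They hold for i.i.d. contexts, a realizable class of size $N$, a known gap $\Delta\in[0,1/16]$, large $T$, and between $T^2$ and $N^{c_q}$ calls to a black-box trainer with binary labels and nonnegative weights.

The absolute loss lies at an endpoint of the range in which learning is possible. Its optimal exponent of $T$ is $2/3$ under a fixed gap and $3/4$ without one. Any slightly larger $q$ gives the rate of least squares, although the loss is still biased for the mean. In contrast, every $q>2$ forces linear regret, even though the loss is smooth and strictly convex and the gap is constant.

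## II. Related Work

### A. Contextual Bandits with Regression Oracles

Cesa-Bianchi et al. [2] showed limitations of softmax exploration with empirical means. Our lower bounds instead concern the trainer and hold for every exploration rule.

Foster and Rakhlin [3] and Simchi-Levi and Xu [4] obtained $\tilde O(\sqrt{KT\ln N})$ regret from online and offline square-loss oracles, using the inverse gap weighting of Abe and Long [5]. This rate is optimal up to logarithms [6], and a gap does not in general yield logarithmic regret [7]. Later reductions use the logarithmic loss [8] or start from a bound on the squared estimation error [9]. These works assume either a loss that is minimized by the true mean or the accuracy that such a loss provides. Our epoch scheme, and the comparison of true and estimated gaps in its analysis, are adapted from [4].

The exponent $3/4$ also occurs for norm-bounded linear rewards, where Abe et al. [10] gave an upper bound of order $K^{1/2}T^{3/4}$ and a lower bound of order $K^{1/4}T^{3/4}$. In our problem, the class itself permits square-root regret and the loss causes the slower rate. Oracle lower bounds for other online problems appear in [11], [12]. Like [11], we hide a good model among random ones.

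### B. Aggregation of Regression Models

For large $N$, the optimal squared error is of order $\ln N/n$ for a class of $N$ models and $\sqrt{\ln N/n}$ for its convex hull [13]. Q-aggregation [14], [15] attains the former rate with a mixture by penalizing its variance. Our estimator borrows this mechanism, but must produce the penalty without a square-loss trainer. Minimizing a nonlinear objective by repeated reweighting is also a known technique [16], [17].

For $q=1$ without a gap, our upper bound is the one suggested by combining [4], [13] and [17]. The rate for $q=2$ is known up to logarithms. To our knowledge, the following are new: the threshold at $q=2$, the optimal regret for $1<q<2$, and the matching bounds in $K$, $N$, $T$ and $\Delta$ for $q=1$.

## III. Background and Problem Formulation

### A. Contextual Bandit Problem

Let $\mathcal S$ be a context space and let $\mathcal A=\{0,\dots,K-1\}$ with $K\ge2$. In round $t$, the learner sees $s_t$, selects $a_t$, and receives a Bernoulli reward $\mathbf R_t$ with mean $r(s_t,a_t)$. The gaps and the expected cumulative regret are
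$$\Delta_a(s)=\max_b r(s,b)-r(s,a),\qquad \mathcal R_T=\mathbb E\sum_{t=1}^T\Delta_{a_t}(s_t).$$

### B. Problem Formulation

A model class $\mathcal F$ is a list of $N\ge3$ functions from $\mathcal S\times\mathcal A$ to $[0,1]$. We write $L=\ln N$. The *$q$-trainer* receives finitely many examples $(s_i,a_i,y_i)$ with labels $y_i\in\{0,1\}$ and weights $w_i\ge0$. It returns the first function in $\mathcal F$ that minimizes
$$\ell(f)=\sum_i w_i\,|y_i-f(s_i,a_i)|^q.\tag{1}$$

A *$Q$-call learner* knows $q,K,N,T$ and accesses $\mathcal F$ only through at most $Q$ calls to the trainer. It sees its rewards, may submit invented examples, may evaluate returned functions anywhere, and has unlimited computation. The update of SERN, idealized as exact minimization, is one call per round with $q=1$ and unit weights.

Binary labels are an essential part of this model. If $U$ is uniform on $[0,1]$, then $|y-x|+\mathbb E|U-x|=(y-x)^2+1/2$ for $y\in\{0,1\}$ and $x\in[0,1]$. Hence, fractional labels would let an absolute-loss trainer imitate least squares.

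## IV. Reweighted Ensemble Contextual Bandit Algorithm

In this section, we give an algorithm for $1\le q\le2$, called the reweighted ensemble contextual bandit (RECB). It submits only observed examples with their true labels.

### A. Reweighted Ensemble for Reward Estimation

Suppose that $n$ rounds have produced at most $n$ examples. For a distribution $\nu$ on $\mathcal F$, define
$$Y_i(\nu)=\mathbb E_{f\sim\nu}|\mathbf R_i-f(s_i,a_i)|^q,\qquad G(\nu)=\sum_i\big(Y_i(\nu)+1/n\big)^{2/q}.\tag{2}$$
Apart from the smoothing term $1/n$, the value of $G$ at a point mass $[f]$ is the square loss of $f$. Since $q\le2$, the function $G$ is convex, and its linearizations have the form (1). Thus, the trainer can minimize $G$ by the Frank–Wolfe method [17].

The procedure FIT makes one call with unit weights and lets $\nu_0$ be the point mass on the answer. For $j=0,\dots,n^2-1$, it calls the trainer with weights $w_i=(Y_i(\nu_j)+1/n)^{2/q-1}$, receives $f_j$, and sets
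$$\nu_{j+1}=\tfrac{j}{j+2}\,\nu_j+\tfrac{2}{j+2}\,[f_j].$$
It returns the mean $\hat r$ of the final ensemble.

### B. Gap-Dependent Exploration

Let $\Delta\ge0$ be a known lower bound on the reward gap. With the convention $1/0=\infty$, define
$$\delta_q(n)=\begin{cases}\min\{1,\ (K^2L/n)^{1/4},\ (K^2L/(\Delta n))^{1/3}\},&q=1,\\ \min\{1,\ \sqrt{KL/((q-1)n)}\},&1<q\le2,\\ 1,&\text{otherwise.}\end{cases}\tag{3}$$
RECB trains only on exploratory rounds. This matters for $q=1$, where our error bound grows with the fraction of rounds that are stored.

**Algorithm 1** Reweighted Ensemble Contextual Bandit (RECB)

Initialize $\hat r_0\equiv0$. For $m=0,1,\dots$, until $T$ rounds have been played:

1. Set $n_m=2^m$, $\delta_m=\delta_q(n_m)$, $\epsilon_m=\max\{\Delta,\delta_m\}$, and $\mathcal D=\emptyset$.
2. Set $\hat\Delta_a(s)=\max_b\hat r_m(s,b)-\hat r_m(s,a)$ and $\mu_a(s)=\delta_m/\big(K(\epsilon_m+\hat\Delta_a(s))\big)$.
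3. In each of the next $n_m$ rounds, play each arm $a$ with probability $\mu_a(s_t)$ and store the example in $\mathcal D$. With the remaining probability, play a maximizer of $\hat r_m(s_t,\cdot)$ and store nothing.
4. If rounds remain, set $\hat r_{m+1}=\mathrm{FIT}(\mathcal D,n_m)$.

Step 3 is well defined because $\sum_a\mu_a(s)\le\delta_m/\epsilon_m\le1$. The epochs followed by a fit have total length at most $T-1$, so the number of calls is $\sum_m(n_m^2+1)\le T^2$.

## V. Theoretical Analysis

We first bound the estimation error, then the regret of RECB, and finally the regret of arbitrary learners. Complete proofs are given in the supplementary material below. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### A. Assumptions

**Assumption 1** (Realizability and Contexts)**.** *The class $\mathcal F$ contains $r$, and the contexts are i.i.d.*

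**Assumption 2** (Reward Gap)**.** *For a known $\Delta\in[0,1/16]$, every context $s$ has a best arm $a^\star$ such that $\Delta_a(s)\ge\Delta$ for all $a\ne a^\star$.*

Assumption 2 is vacuous when $\Delta=0$. In contrast to [1], we assume no bound on the estimation error, but we do require i.i.d. contexts.

### B. Estimation Error

**Theorem 1.** *Let $1\le q\le2$ and $r\in\mathcal F$. Suppose that each of $n$ independent rounds stores a pair $(s,a)$, together with its reward, according to a sub-probability measure $\mu$ of mass at most $\lambda$. Then the output of FIT satisfies*
$$\mathbb E\int(\hat r-r)^2\,d\mu\le\begin{cases}33\sqrt{\lambda L/n},&q=1,\\ 360L/((q-1)n),&1<q\le2.\end{cases}$$

For $q=1$, the objective (2) depends only on the ensemble mean. For $q>1$, it also penalizes disagreement within the ensemble, and this penalty absorbs the noise.

### C. Upper Bounds for Expected Cumulative Regret

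**Theorem 2.** *Under Assumptions 1 and 2, for $1\le q\le2$, RECB makes at most $T^2$ calls and satisfies $\mathcal R_T\le CT\delta_q(T)$.*

For the remaining values of $q$, the bound $\mathcal R_T\le T\delta_q(T)$ is trivial.

### D. Lower Bounds for Expected Cumulative Regret

**Theorem 3.** *For every $q>0$, there are $c_q,n_q>0$ with the following property. Let $K\ge2$, $N,T\ge n_q$, $\Delta\in[0,1/16]$, and $Q\le N^{c_q}$. For every $Q$-call learner, there is an instance satisfying Assumptions 1 and 2 on which $\mathcal R_T\ge c_qT\delta_q(T)$.*

The proof surrounds $r$ with random decoy models, one of which fits each submitted data set at least as well as $r$. For $q=1$, the decoys prevail until the learner has paid for many exploratory pulls. For $q\notin[1,2]$, they prevail throughout.

The threshold at $q=2$ comes from a simple example. Let a grasp succeed with a small probability $u$, except on a fraction $u^2$ of the contexts, where it succeeds with probability $1/2$. On failures, the true model has average loss of order at least $u^2$, while the constant $2u$ has loss $(2u)^q$. On successes, the constant also has the smaller average loss. Thus, for $q>2$ and small $u$, the constant wins on both labels, and reweighting the labels cannot help.

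Theorems 2 and 3 together give Table I.

**Corollary 1.** *Under Assumptions 1 and 2, if $N,T\ge n_q$ and $T^2\le Q\le N^{c_q}$, the minimax regret of $Q$-call learners lies between $c_qT\delta_q(T)$ and $CT\delta_q(T)$. In this range, with $K$ fixed and $\ln N=o(T)$, it is $o(T)$ if and only if $1\le q\le2$.*

### E. Further Limits of the Absolute Loss

Without a gap, the exponent $3/4$ persists for small classes and unlimited calls.

**Theorem 4.** *Let $q=1$, $K=2$, $\Delta=0$, and $N\ge4\sqrt T+1$. For every learner, with any number of calls, some instance satisfying Assumption 1 has $\mathcal R_T\ge T^{3/4}/40$.*

Our last result concerns the error bound assumed in [1].

**Theorem 5.** *Let $q=1$, let $N$ exceed an absolute constant, and let $n\ge L$. Consider any procedure that pulls arm $1$ on $n$ contexts, makes at most $N^{1/30}$ calls, and outputs $\hat r$. On some instance satisfying Assumption 1, a fresh context $s$ has $\mathbb E|\hat r(s,1)-r(s,1)|\ge c(L/n)^{1/4}$.*

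By Theorem 1 and Jensen's inequality, this rate is tight, whereas each $1<q\le2$ gives error at most $19\sqrt{L/((q-1)n)}$. Hence, in our model, a slight increase of the exponent provides the $1/\sqrt n$ accuracy assumed in [1], on average over contexts.

## VI. Conclusion

We have determined the minimax regret of realizable contextual bandits with i.i.d. contexts and a black-box power-loss trainer on binary labels, for budgets between $T^2$ and $N^{c_q}$ calls. With the absolute loss used by SERN, the best exponent of $T$ is $2/3$ under a fixed gap and $3/4$ without one. Square-root regret is attainable exactly for $1<q\le2$, and the regret is linear outside $[1,2]$. Our hard classes are random tables, so the lower bounds do not exclude methods that exploit a particular network architecture.

## Supplementary Material

### A. Proof of Theorem 1

*Optimization error.* On $[0,1]$, the function $\phi(y)=(y+1/n)^{2/q}$ satisfies $0\le\phi''\le2n$ and $0\le\phi(y)-y^{2/q}\le4/n$. Let $h_j=G(\nu_j)-\min G$. Since $f_j$ minimizes the linearization of $G$ at $\nu_j$, Taylor's theorem and convexity give
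$$h_{j+1}\le\tfrac{j}{j+2}h_j+\tfrac{4n^2}{(j+2)^2}.$$
By induction, $h_j\le4n^2/(j+2)$ for $j\ge1$. Comparing the final ensemble $\nu$ with $[r]$, we obtain
$$\sum_i\big[Y_i(\nu)^{2/q}-(\mathbf R_i-r(s_i,a_i))^2\big]\le8.\tag{4}$$

*Pointwise inequalities.* Fix an example and suppress its arguments. Define
$$d_f=f-r,\quad \bar d=\mathbb E_\nu d_f,\quad V=\mathbb E_\nu d_f^2,\quad W_f=(r-\mathbf R)d_f.$$
Let $x=|\mathbf R-r|$, $X_f=|\mathbf R-f|$, and $Y=\mathbb E_\nu X_f^q$. Since $\mathbf R$ is binary, $X_f-x=(1-2\mathbf R)d_f$ and $x(X_f-x)=W_f$. Jensen's inequality gives
$$Y^{2/q}\ge(\mathbb E_\nu X_f)^2=x^2+2\mathbb E_\nu W_f+\bar d^2.\tag{5}$$

The second derivative of $t^q$ is at least $q(q-1)$ on $(0,1]$. Thus, with the convention $0^0=1$,
$$X_f^q-x^q\ge qx^{q-1}(X_f-x)+\tfrac{q(q-1)}2d_f^2.$$
Convexity gives $Y^{2/q}\ge x^2+\frac2qx^{2-q}(Y-x^q)$. Combining these two inequalities and using $x^{2-q}\ge x^2$, we get
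$$Y^{2/q}\ge x^2+2\mathbb E_\nu W_f+(q-1)\mathbb E_\nu W_f^2.\tag{6}$$

Finally, $f^2\le f$ implies $V\le r(1-r)+|\bar d|$. Multiplying by $V$ and using $V|\bar d|\le(V^2+\bar d^2)/2$ gives
$$V^2\le2r(1-r)V+\bar d^2.\tag{7}$$

*Concentration.* Let $P_nh$ be the sum of $h$ over the stored examples divided by $n$. Let $Ph$ be the integral of $h$ under $\mu$ and the reward distribution. Adding (5) and (6) and applying (4), we have
$$P_n\big[4\mathbb E_\nu W_f+(q-1)\mathbb E_\nu W_f^2+\bar d^2\big]\le16/n.\tag{8}$$

Let $|h|\le1$ and $0<\eta\le1$. Since $e^{-z}\le1-z+z^2$ on $[-1,1]$, we have $\mathbb E\exp(\eta n[Ph-P_nh-\eta Ph^2])\le1$. Hence, for any $M$ fixed functions of this kind,
$$\mathbb E\max_h\,[Ph-P_nh-\eta Ph^2]\le\frac{\ln M}{\eta n}.\tag{9}$$
The same bound holds for any data-dependent average of the bracketed terms.

Write $\mathcal E=\mathbb EP\bar d^2$ and $\mathcal V=\mathbb EP[r(1-r)V]$. Note that $PW_f=0$ and $PW_f^2=P[r(1-r)d_f^2]$. We apply (9) to the functions $W_f$, to the functions $W_f^2$ with parameter $1/2$, and to the $N^2$ products $d_fd_{f'}$. Averaging over $\nu$, or over $\nu\otimes\nu$ and using (7), gives
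$$\begin{aligned}\mathbb EP_n\mathbb E_\nu W_f&\ge-\eta\mathcal V-L/(\eta n),\\ \mathbb EP_n\mathbb E_\nu W_f^2&\ge\mathcal V/2-2L/n,\\ \mathbb EP_n\bar d^2&\ge(1-\eta)\mathcal E-2\eta\mathcal V-2L/(\eta n).\end{aligned}$$
Substitute these into (8). For $\eta\le1/2$, since $L\ge1$,
$$\mathcal E\le\big(12\eta-(q-1)\big)\mathcal V+\frac{30L}{\eta n}.$$

For $q>1$, take $\eta=(q-1)/12$. For $q=1$, use $\mathcal V\le\lambda/4$ and take $\eta=\sqrt{L/(\lambda n)}$. If this value exceeds $1/2$, use $\mathcal E\le\lambda\le2\sqrt{\lambda L/n}$ instead. ∎

### B. Proof of Theorem 2

For the estimated gaps $\hat\Delta_a$ of epoch $m$, define
$$x_m(s)=\max_a\max\{\Delta_a(s)-2\hat\Delta_a(s),\ \hat\Delta_a(s)-2\Delta_a(s)\}\in[0,1].$$
The expected estimated gap of the played arm is $\sum_a\mu_a\hat\Delta_a\le\delta_m$. Thus, a round of epoch $m$ has expected regret at most $2\delta_m+\mathbb Ex_m$, where the expectation includes a fresh context.

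Fix $s$ and let $r^\star=\max_ar(s,a)$. Put
$$e_a=|\hat r_{m+1}(s,a)-r(s,a)|,\qquad v=\sum_a\frac{e_a^2}{\epsilon_m+\hat\Delta_a},\qquad y=\frac{\epsilon_m+x_m}8+2v.$$
Then
$$e_a\le\sqrt{v(\epsilon_m+\hat\Delta_a)}\le\frac{\epsilon_m+\hat\Delta_a}8+2v\le\frac{\Delta_a}4+y.$$
Hence, $\max_a\hat r_{m+1}(s,a)$ is within $y$ of $r^\star$, and the new estimated gaps satisfy
$$\tfrac34\Delta_a-2y\le\hat\Delta'_a\le\tfrac54\Delta_a+2y.$$
For $a\ne a^\star$, both terms in the definition of $x_{m+1}$ are therefore at most $4y-\Delta/2$. The estimate of $a^\star$ is at least $r^\star-y$, and every other estimate is at most $r^\star-\frac34\Delta+y$. So $\hat\Delta'_{a^\star}\le\max\{0,2y-\frac34\Delta\}$. Since $0\le\epsilon_m-\Delta\le\delta_m$, we conclude that
$$x_{m+1}\le\max\{0,4y-\Delta/2\}\le x_m/2+\delta_m/2+8v.\tag{10}$$

Suppose that $\delta_m<1$. Condition on the earlier epochs and apply Theorem 1 with $\lambda=\delta_m/\epsilon_m$. The average of $v$ over contexts equals $(K/\delta_m)\int(\hat r_{m+1}-r)^2d\mu$. For $q=1$, (3) gives $\delta_m^3\epsilon_m=K^2L/n_m$, so $\mathbb Ev\le33\delta_m$. For $q>1$, we get $\mathbb Ev\le360\delta_m$. By (10),
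$$\mathbb Ex_{m+1}\le\tfrac12\mathbb Ex_m+C\delta_m.$$
This inequality is trivial when $\delta_m=1$.

Since $\delta_0=1$ and $\delta_m\le\sqrt2\,\delta_{m+1}$, induction gives $\mathbb Ex_m\le C\delta_m$ with a larger constant. Thus, $\mathcal R_T\le C\sum_{m:\,n_m\le T}n_m\delta_m$. Successive terms grow by a factor of at least $\sqrt2$, and $n\delta_q(n)$ is increasing in $n$. Hence, the sum is at most $CT\delta_q(T)$. ∎

### C. Hiding the True Model

The three cases of Theorem 3 share one construction. Contexts are uniform on $\{1,\dots,T^2\}$. Each context has an i.i.d. *type* $J(s)\in\mathcal A$, which determines $r(s,\cdot)$, and the following hold:

- Arm $J(s)$ is the best arm, with gap at least $\epsilon$.
- The mean of arm $0$ does not depend on the type.
- $\mathbb P(J(s)\ne0)=\rho\le1/2$.

The list $\mathcal F$ consists of $N-1$ i.i.d. *decoys*, independent of the types, followed by $r$. It suffices to bound the regret averaged over this random instance.

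Fix the learner's random seed and a sequence of $T$ distinct contexts, and draw the rewards of all arms in advance. The *null run* is the run in which the trainer uses only the decoys. We stop it right after the $n$-th pull of a nonzero arm, or after round $T$.

In the null run, all actions and calls are functions of the decoys and past rewards. Hence, given the decoys and the history at any call, the types are independent. Fewer than $n$ of them have been updated, each by a single reward, and the others keep their prior. We call this conditional law the *posterior*.

**Lemma 1.** *Suppose that each objective $\ell$ of the form (1) has a threshold $\tau(\ell)$ such that:*

*(H1) a fresh decoy $f$ satisfies $\ell(f)\le\tau(\ell)$ with probability at least $N^{-1/2}$;*

*(H2) every posterior gives the event $\ell(r)<\tau(\ell)$ probability at most $\omega$.*

*Let $N$ exceed an absolute constant, $Q\le N^{1/4}$, and $Q\omega\le1/20$. Then, for distinct contexts, the real and null runs agree until the stop with probability at least $0.9$. If also $\rho T\ge1/2$, the average regret is at least $\epsilon\min\{\rho T,n\}/250$.*

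*Proof.* Condition on the types and rewards. Fix a sequence of fewer than $Q$ decoy indices, and give the learner these decoys as its answers. Its next call $\ell$, if there is one, is independent of the other decoys, of which there are at least $N-Q$. By (H1), all of them exceed $\tau(\ell)$ with probability at most $\exp(-(N-Q)/\sqrt N)$.

There are at most $N^Q$ index sequences. For large $N$, a union bound shows that, with probability at least $0.95$, every call of the null run has a decoy with $\ell(f)\le\tau(\ell)$. By (H2), with probability at least $0.95$, every such call has $\ell(r)\ge\tau(\ell)$. Since $r$ is last in the list, the two runs agree when both events occur.

In the null run, $J(s_t)$ is independent of $a_t$ and of all earlier rounds. Let $p_t$ be the conditional probability of the mistake $a_t\ne J(s_t)$. It equals $\rho$ if $a_t=0$ and is at least $1/2$ otherwise. At the stop,
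$$\sum_tp_t\ge\Lambda:=\min\{\rho T,n/2\}\ge1/2.$$
Let $Z$ count the mistakes. The process $\exp(-Z+(1-1/e)\sum_tp_t)$ is a supermartingale, so $\mathbb P(Z<\Lambda/4)\le e^{-0.38\Lambda}<0.83$.

The real run therefore makes at least $\Lambda/4$ mistakes with probability at least $0.07$. The contexts are distinct with probability at least $1/2$, and each mistake costs at least $\epsilon$. The claim follows. ∎

In each case below, $\omega$ is at most a negative power of $N$ for large $N$. The conditions on $Q$ then hold when $c_q$ is small and $n_q$ is large.

### D. Proof of Theorem 3 for $q=1$

Let $\epsilon\le1/16$, and give each nonzero type probability $p=\rho/(K-1)$. Set
$$r(s,0)=\tfrac12+\epsilon,\qquad r(s,a)=\tfrac12+2\epsilon\mathbf 1\{J(s)=a\}\quad(a\ne0).\tag{11}$$
The prior mean on nonzero arms is $\bar r=\frac12+2\epsilon p$. A decoy agrees with $r$ on arm $0$. Its other values are $\bar r\pm\frac14$, with independent uniform signs. Let
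$$k=\lfloor L/7\rfloor,\qquad n=1+\lfloor k/(2^{15}\epsilon^4p^2)\rfloor.$$

The absolute loss with a binary label is affine on $[0,1]$. On the functions above, an objective therefore equals a constant minus a *gain* $\sum_ib_i(f(z_i)-\bar r)$, where $z_i$ runs over the pairs $(s,a)$ with $a\ne0$. Order the pairs so that $|b_1|\ge|b_2|\ge\cdots$, padding with zeros. Put
$$A=\sum_{i\le k}|b_i|,\qquad B^2=\sum_{i>2k}b_i^2.$$
Let $\tau(\ell)$ be the loss corresponding to the gain $A/4+\sqrt kB/8$. This split into large and small coefficients follows [18].

*Verification of (H1).* Divide the indices $i>k$ into $k$ blocks by their residue modulo $k$. By the ordering, the squared coefficients of each block sum to some $\sigma^2\ge B^2/k$. The signed sum of these coefficients is symmetric and has fourth moment at most $3\sigma^4$. By the Paley–Zygmund inequality, it is at least $\sigma/2$ with probability at least $3/32$.

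With probability at least $(3/64)^k\ge N^{-1/2}$, this holds in every block and the first $k$ signs agree with their coefficients. The gain is then at least $\frac14(A+\sqrt kB/2)$, as required.

*Verification of (H2).* Since $|r(z_i)-\bar r|\le1/8$, the first $2k$ terms contribute at most $A/4$ to the gain of $r$. Let $S$ be the sum of the other terms. If $B=0$, then $S=0$ and we are done.

A reward from arm $a\ne0$ changes the probability of type $a$ to $p(1\pm4\epsilon)/(1\pm4\epsilon p)$, which is within $4\epsilon p$ of $p$. The other probabilities all move in the opposite direction, by the same total amount. Thus, the mean of $r(s,\cdot)$ moves by a squared Euclidean distance of at most $(2\epsilon)^2\cdot2(4\epsilon p)^2=128\epsilon^4p^2$. By the Cauchy–Schwarz inequality, the posterior mean of $S$ is at most
$$B\sqrt{128\epsilon^4p^2(n-1)}\le\sqrt kB/16.$$

Let $B_s^2$ be the part of $B^2$ that belongs to context $s$. The contexts contribute independently to $S$, and the contribution of $s$ lies in an interval of length $2\sqrt2\,\epsilon B_s$. Hoeffding's inequality gives
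$$\mathbb P(S>\sqrt kB/8)\le e^{-k/(1024\epsilon^2)}\le e^{-k/4}=:\omega.$$
In particular, $Q\le N^{1/30}$ is allowed for large $N$.

*Choice of parameters.* With $\kappa=K^2L/T$, take
$$\epsilon=\max\{\Delta,\tfrac1{16}\min\{1,\kappa^{1/4}\}\},\qquad\rho=\tfrac12\min\{1,(\kappa/\epsilon^4)^{1/3}\}.$$
Then $\rho T\ge1/2$ and $n\ge c\kappa T/(\epsilon^4\rho^2)\ge c\rho T$. Since $\epsilon\le\max\{\Delta,\kappa^{1/4}\}$, Lemma 1 gives
$$\mathcal R_T\ge cT\min\{\epsilon,(\kappa/\epsilon)^{1/3}\}\ge\tfrac{c}{16}\,T\delta_1(T).\qquad∎$$

### E. Proof of Theorem 3 for $1<q\le2$

Use (11) with $\epsilon=1/16$, and let the decoys be independent copies of $r$. Let $\tau(\ell)$ be the smallest value for which (H1) holds. The event $\ell(r)<\tau(\ell)$ then has prior probability at most $N^{-1/2}$.

At an observed context, the ratio of the posterior to the prior has second moment, under the prior,
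$$\frac{p(1\pm1/4)^2+1-p}{(1\pm p/4)^2}\le1+\frac p{16}.$$
For $n=\lceil4L/p\rceil$, the product of these moments is at most $N^{1/4}$. The Cauchy–Schwarz inequality gives (H2) with $\omega=N^{-1/8}$.

Take $\rho=\frac12\min\{1,\sqrt{KL/T}\}$. Then $n\ge2KL/\rho\ge\rho T\ge1/2$, and Lemma 1 gives
$$\mathcal R_T\ge c\min\{T,\sqrt{KLT}\}\ge c\sqrt{q-1}\,T\delta_q(T).\qquad∎$$

### F. Proof of Theorem 3 for $q\notin[1,2]$

Use only the types $0$ and $1$. Let $r(s,0)=1/4$, and let the arms $a\ge2$ have mean $0$. Let $r(s,1)=1/2$ for type $1$, and $r(s,1)=u\in(0,1/8]$ for type $0$. The gap is at least $\epsilon=1/8$.

After at most one reward, the probability $\pi$ of type $1$ lies in $[\rho/2,\rho/(2u)]$. We choose $u$, $\rho$, a random variable $\zeta$, and $\gamma\in(0,1]$, all depending only on $q$, such that
$$\pi2^{-q}+(1-\pi)|y-u|^q\ge\mathbb E|y-\zeta|^q+\gamma\tag{12}$$
for every such $\pi$ and both labels $y$.

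*Case $q>2$.* Choose $u\le1/8$ with $u^{q-2}<2^{-2q-1}$, and let $\rho=u^2$ and $\zeta=2u$. For $y=0$, the left side of (12) is at least $u^22^{-q-1}>(2u)^q$. For $y=1$, it is at least
$$(1-u/2)(1-u)^q>(1-u)^{2q}\ge(1-2u)^q.$$

*Case $q<1$.* Let $u=1/8$ and $D=u^q+(1-u)^q>1$. Choose $\rho>0$ with $(1-4\rho)D>1$, and let $\zeta$ be Bernoulli with mean $u^q/D$. The left side of (12) is at least
$$(1-4\rho)|y-u|^q>|y-u|^q/D=\mathbb E|y-\zeta|^q.$$

In both cases, the strict inequalities do not involve $\pi$, so a suitable $\gamma$ exists.

Let $\beta=\gamma/4$ and $\mathcal U=\{0,u,2u,1/2,1\}$. A decoy agrees with $r$ except on arm $1$. Independently for each $s$, its value $f(s,1)$ is a copy of $\zeta$ with probability $1-\beta$ and is uniform on $\mathcal U$ otherwise.

Up to an additive constant, an objective equals $\sum_sw_s\ell_s(f(s,1))$, where $w_s>0$ and $\ell_s(x)$ is a convex combination of $x^q$ and $(1-x)^q$. Let $k=\lfloor L/(2\ln(5/\beta))\rfloor-1$. Call the $k$ contexts of largest weight *heavy*, or all of them if there are fewer, and call the others *light*. Define $\tau(\ell)=\sum_sw_s\tau_s$, where
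$$\tau_s=\begin{cases}\min_{x\in\mathcal U}\ell_s(x),&s\text{ heavy},\\ \mathbb E\ell_s(\zeta)+2\beta,&s\text{ light}.\end{cases}$$

*Verification of (H1).* A decoy attains all the heavy minima with probability at least $(\beta/5)^k$. Let $W$ be the total light weight, and let $\tau'\le2W$ be the light part of the threshold. The light loss of a decoy is nonnegative and has mean at most $\tau'-\beta W$. By Markov's inequality, it is at most $\tau'$ with probability at least $\beta/2$. The two events are independent, and $(\beta/5)^{k+1}\ge N^{-1/2}$.

*Verification of (H2).* Under the posterior, the variables $X_s=\ell_s(r(s,1))-\tau_s$ are independent, and each lies in an interval of length $1$. By (12), each has mean at least $\gamma/2$. Moreover, $X_s\ge0$ for heavy $s$, so there is nothing to prove if no context is light.

Otherwise, let $w^\star$ be the $k$-th largest weight and let $\tilde w_s=\min\{w_s,w^\star\}$. Then
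$$\ell(r)-\tau(\ell)\ge\sum_s\tilde w_sX_s,\qquad\frac{(\sum_s\tilde w_s)^2}{\sum_s\tilde w_s^2}\ge\frac{\sum_s\tilde w_s}{w^\star}\ge k.$$
Hoeffding's inequality gives (H2) with $\omega=e^{-\gamma^2k/2}$.

This bound does not depend on the number of observed contexts, so we may take $n=T$. For $T\ge1/(2\rho)$, Lemma 1 gives $\mathcal R_T\ge\rho T/2000$. ∎

### G. Proof of Theorem 4

As in [10], we use many small independent problems. Let $M\in[\sqrt T,2\sqrt T)$ be a power of two, and let the contexts be uniform on $M$ points. Put $\epsilon=1/(8\sqrt M)$, $r(s,0)=1/2$, and $r(s,1)=1/2+\epsilon\sigma_s$, with independent uniform signs $\sigma_s$.

Let $h_1,\dots,h_M$ be the rows of a Hadamard matrix. The $2M$ decoys equal $1/2$ on arm $0$ and $1/2\pm h_j/8$ on arm $1$. We repeat decoys to fill the list and place $r$ last.

Write $\sigma=\sum_j\theta_jh_j$. Then $\|\theta\|_2=1$, so $\|\theta\|_1\le\sqrt M$, and $r$ lies in the convex hull of the decoys. Every objective is affine, so the answers of the trainer do not depend on $\sigma$.

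Flipping one sign $\sigma_s$ changes the law of the history before any round by a Kullback–Leibler divergence of at most $18\epsilon^2T/M\le9/32$. By Pinsker's inequality, the total variation distance is at most $3/8$. On average over $\sigma$, each round is therefore a mistake with probability at least $5/16$. The regret is at least $5\epsilon T/16\ge T^{3/4}/40$. ∎

### H. Proof of Theorem 5

Use the construction of Part D with $K=2$, $\rho=p=1/2$, $T=n+1$, and
$$\epsilon=\min\{1/16,\ (k/(2^{13}n))^{1/4}\}.$$
Then $n\le k/(2^{15}\epsilon^4p^2)$, so the null run does not stop before $\hat r$ is produced. We use $s_{n+1}$ as the fresh context.

Suppose that the contexts are distinct. In the null run, $r(s_{n+1},1)$ is uniform on $\{1/2,1/2+2\epsilon\}$ and independent of $\hat r$. The error is thus at least $\epsilon$ with probability at least $1/2$. By Lemma 1, the same holds in the real run with probability at least $0.4$. The contexts are distinct with probability at least $1/2$, so the expected error is at least $\epsilon/5\ge c(L/n)^{1/4}$. ∎
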